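# The Price of Planning with Expected Impressions in Interdependent Advertising Campaigns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The IDIL algorithm of Nuara et al. allocates a budget to interdependent sub-campaigns by propagating expected impressions along an acyclic graph. Realized impressions are random. We determine how much revenue this can cost when the graph and the mean responses are known exactly. We assume that responses are nondecreasing, concave, and affine up to $c$ upstream impressions; that an impression directly induces at most $b\le 1$ further ones on average; and that, given the past, daily counts are no more variable than independent Poisson counts.

For $c=1$, integer $1/b$, and depth $\Gamma$, we construct campaigns on which no algorithm seeing only the graph and the mean responses secures more than a fraction $\rho_\Gamma$ of the best stationary revenue, where $\rho_0=1$ and $\rho_{d+1}=1-(1-(1-e^{-b})\rho_d)^{1/b}$. We prove that IDIL secures this fraction if the graph is layered, or the lag is one day, or $b\Gamma\le 1/2$. For every $c$ and arbitrary acyclic graphs, we find the exact fraction in the limit $b\to0$, and we show that for $b\le1/2$ the worst-case relative loss is $\Theta(\min\{1,\sqrt{\log(e\Gamma)/c}\})$.

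## KEYWORDS

Internet Advertising, Bid/Budget Optimization, Correlation Gap

## 1 INTRODUCTION

An ad shown at the top of a marketing funnel creates opportunities for the ads below it. Nuara et al. [15] describe this effect with an acyclic graph, in which the impressions of each sub-campaign depend on its bid, its budget, and an *influence index* summing the recent impressions of its parents. Their algorithm, IDIL, learns the graph and the response functions and then optimizes the resulting model. Their Theorem 5.2 bounds the error due to estimating the responses.

The model has a second source of error, which more data do not remove. Its index is computed from the *expected* impressions of the parents, whereas users react to the impressions that actually occur. When a response saturates, a good day upstream does not make up for a bad one. The resulting shortfall passes to the next level, together with new fluctuations and with correlations between sub-campaigns that share an ancestor. We ask how large the final loss can be, and whether a different algorithm could do better with the same inputs.

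*Related work.* At depth one the answer is known. For a concave function that is affine on $[0,c]$, replacing an input by a Poisson variable with the same mean preserves a fraction $1-c^ce^{-c}/c!$ of the value, which is $1-1/e$ for $c=1$. This constant appears in work on the correlation gap [1, 17] and as a Poisson concavity ratio in Barman et al. [3]. The bound cannot simply be iterated, since the inputs of later levels are dependent and more variable than Poisson variables.

Bai et al. [2] treat nested concave functions with randomness only in the first layer. Ganguly et al. [7] bound the error of mean propagation at a single node by a variance, without tracking its accumulation. Patel [16], Kruskal and Snir [12], and Koch [11] derive multi-level loss recursions for symmetric switching networks, where the inputs of a switch are independent. Our sequence $q_\Gamma$ is a Poisson version of their recursions, and our hard instances borrow their tree structure. To the best of our knowledge, no sharp multi-level bound was known for general graphs and concave responses.

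Our proofs adapt several ideas: closure properties of directionally concave functions [14], the proof by Lubetzky and Zhao [13] of Kahn's independent-set theorem [10] through Finner's inequality [6], Poisson-clock interpolation [5], and the comparison of a nonlinear Hawkes process with a branching process [4, 9].

*Original contributions.* Under the three assumptions in Section 2, we prove the following.

- We construct campaigns that limit every algorithm working from the graph and the mean responses, whatever its running time (Theorem 4.1).
- For $c=1$ and integer $1/b$, IDIL meets this limit exactly if the graph is layered, or the lag is one day, or $b\Gamma\le1/2$ (Theorem 5.2). The optimal ratio is $(1-1/e)^\Gamma$ for $b=1$. It is asymptotic to $2/\Gamma$ when $\Gamma\to\infty$ and $b\Gamma\to0$.
- For every $c$ and all acyclic graphs, IDIL meets the limit up to a factor $e^{-b(\Gamma-1)}$ (Theorem 5.4).
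- For $b\le1/2$, the worst-case loss vanishes if and only if $c/\log(e\Gamma)\to\infty$ (Theorem 5.6).

None of the guarantees depends on the number of sub-campaigns.

## 2 CAMPAIGNS WITH RANDOM IMPRESSIONS

A campaign has sub-campaigns $C_1,\dots,C_N$, an acyclic interdependence graph $\mathcal G$, and a lag $K$. Sub-campaign $C_j$ has a value per impression $v_j\ge0$. The graph has *depth at most* $\Gamma\ge1$ if its vertices can be given levels in $\{0,\dots,\Gamma\}$ that increase along every edge $i\to j$. It is *layered* if this can be done with every increase equal to one.

A stationary allocation $a=(\boldsymbol x,\boldsymbol y)$ of bids and daily budgets, subject to box constraints and a cumulative budget, is used from day 1 on. Let $n_j(x,y,u)$ be the mean response of [15], where $u$ is the influence index, and put $f_j(s):=n_j(x_j,y_j,s/K)$. The realized impressions $\tilde n_{j,t}\in\mathbb N=\{0,1,\dots\}$ satisfy
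$$\mathbb E[\tilde n_{j,t}\mid\text{past}]=f_j(S_{j,t}),\qquad S_{j,t}:=\sum_{i\to j}\sum_{h=1}^K\tilde n_{i,t-h}.\tag{1}$$

For a vector $\mu$, we write $\mathrm{Poi}(\mu)$ for a vector of independent Poisson variables with these means. For $V:\mathbb N^I\to\mathbb R$, let $\partial_iV(z):=V(z+\mathbf e_i)-V(z)$. We call $V$ a *DR* (diminishing returns) function if every $\partial_iV$ is nonnegative and nonincreasing in all coordinates.

**Definition 1.** *Let $b\in(0,1]$ and let $c\ge1$ be an integer. A $(\Gamma,b,c)$-campaign has depth at most $\Gamma$ and satisfies the following under every feasible allocation.*

- **(A1)** *Each $f_j:[0,\infty)\to[0,\infty)$ is nondecreasing, concave, and affine on $[0,c]$.*
- **(A2)** *For every $i$, $\;K\sum_{j:\,i\to j}f_j'(0)\le b$.*
- **(A3)** *For every DR function $V$ and day $t$, $\;\mathbb E[V(\tilde{\boldsymbol n}_t)\mid\text{past}]\ge\mathbb E\,V(\mathrm{Poi}(\mu))$, where $\mu_j=f_j(S_{j,t})$ is held fixed on the right.*

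For $c=1$, the affine requirement is only an interpolation convention, because $S_{j,t}$ is an integer. Assumption (A2) bounds the mean number of impressions directly induced by one impression.

Assumption (A3) holds for conditionally independent Poisson counts. It also holds when users act independently and each generates at most one impression a day. Indeed, let a user contribute $\xi=\mathbf e_i$ with probability $p_i$, and $\xi=0$ otherwise. Since $V(z+Z)\le V(z)+\sum_iZ_i\,\partial_iV(z)$, we have $\mathbb EV(z+\mathrm{Poi}(p))\le\mathbb EV(z+\xi)$. The users can therefore be replaced by Poisson vectors one at a time.

## 3 OPTIMIZATION PROBLEM

In the steady state, IDIL works with the *planned* quantities
$$\bar n_j:=f_j(\lambda_j),\qquad\lambda_j:=K\sum_{i\to j}\bar n_i,\qquad\bar R(a):=\sum_jv_j\bar n_j.\tag{2}$$
The actual revenue is $R(a):=\liminf_{t\to\infty}\sum_jv_j\,\mathbb E\tilde n_{j,t}$. Throughout, IDIL is given the true graph, lag, values, and mean responses, and returns a maximizer of $\bar R$. We assume that a maximizer exists. The feasible set may be continuous or a budget grid.

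**Definition 2.** *A* mean-based algorithm *is any map, possibly randomized, from the graph, lag, values, constraints, and functions $n_j$ to a feasible stationary allocation $\hat a$. Its* ratio *on a class of campaigns is the largest $\alpha$ such that $\mathbb E R(\hat a)\ge\alpha\sup_aR(a)$ throughout the class.*

Without (A2) or (A3), planned and actual impressions can differ by an arbitrary factor. Take $K=1$. If a source produces $1/\varepsilon$ impressions with probability $\varepsilon$ and none otherwise, a child with response $\min\{s,1\}$ has planned value 1 and actual mean $\varepsilon$. With Poisson counts, the path with responses $\varepsilon$, $s/\varepsilon$, $\min\{s,1\}$ does at least as badly.

Our results involve two sequences, both starting at $\rho_0=q_0=1$:
$$\rho_{d+1}(b):=1-\bigl(1-(1-e^{-b})\rho_d(b)\bigr)^{1/b}\qquad(b>0),\tag{3}$$
$$q_{d+1}(c):=\varphi_c(q_d(c)),\qquad\varphi_c(r):=\tfrac1c\,\mathbb E\min\{\mathrm{Poi}(cr),c\}.\tag{4}$$
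Since $\varphi_c'(r)=\mathbb P(\mathrm{Poi}(cr)<c)$, the function $\varphi_c$ is nondecreasing, concave, and 1-Lipschitz. Also $\varphi_c(0)=0$, so $\varphi_c(r)\le r$.

**Proposition 3.1.** *Let $\eta:=(1-e^{-b})/b$. Then $\rho_\Gamma(1)=(1-1/e)^\Gamma$, and $\rho_\Gamma(b)=\Theta(\eta^\Gamma)$ for fixed $b$. If $\Gamma\to\infty$ and $b\Gamma\to0$, then $\rho_\Gamma(b)\sim2/\Gamma$.*

*Proof.* The first claim is immediate. For $d\ge1$ put $\kappa_d=\kappa_d(b):=-\log(1-\rho_d(b))$, and define
$$H(\kappa,x):=-\log\bigl(1-(1-e^{-\kappa})(1-e^{-x})\bigr).$$
Then $\kappa_1=1$ and $\kappa_{d+1}=H(\kappa_d,b)/b$. The function $H$ is symmetric. Written as $-\log(e^{-\kappa}+(1-e^{-\kappa})e^{-x})$, it is seen to be concave in $x$, with value 0 and slope $1-e^{-\kappa}$ at $x=0$. Together with $-\log(1-z)\ge z$, this gives
$$\eta(1-e^{-\kappa_d})\le\kappa_{d+1}\le\min\{1-e^{-\kappa_d},\ \eta\kappa_d\}.\tag{5}$$
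Thus $\kappa_d\le\eta^{d-1}$ is summable, and $\kappa_{d+1}\ge\eta\kappa_de^{-\kappa_d/2}$. The second claim follows.

The standard inequalities
$$\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+\frac x{12}\qquad(x>0)\tag{6}$$
turn (5) into
$$\frac1{\kappa_d}+\frac12\le\frac1{\kappa_{d+1}}\le\frac1\eta\Bigl(\frac1{\kappa_d}+\frac12+\frac{\kappa_d}{12}\Bigr).\tag{7}$$
Hence $\kappa_d\le2/(d+1)$, and then $1/\kappa_\Gamma\le\eta^{-\Gamma}(\Gamma/2+O(\log(e\Gamma)))$. Since $\eta^{-\Gamma}\to1$ when $b\Gamma\to0$, the last claim follows. □

## 4 A LIMIT FOR ALL MEAN-BASED ALGORITHMS

We build funnels that have identical mean responses and different revenues.

**Theorem 4.1.** *Consider layered $(\Gamma,b,c)$-campaigns with $K=1$.*

1. *If $c=1$ and $1/b$ is an integer, every mean-based algorithm has ratio at most $\rho_\Gamma(b)$.*
2. *For all $b$ and $c$, every mean-based algorithm has ratio at most $q_\Gamma(c)$.*

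*For IDIL, both bounds hold even if all counts are conditionally independent Poisson variables.*

*Proof.* Take a complete $m$-ary tree with edges directed from the leaves, at level 0, to the root, at level $\Gamma$. Its responses are:

- $c/m$ at a leaf;
- $\min\{s,c\}/m$ at an internal vertex other than the root;
- $y\min\{s,c\}/m$ at the root, where $y\in[0,1]$ is the root's budget.

The box constraints fix all bids and all other budgets. The root has value $m/c$ per impression, and the other vertices have value 0. Then (A1) holds, and (A2) holds whenever $m\ge1/b$. Every internal vertex has $\lambda_j=c$, so the planned revenue is $y$. We generate the counts in two ways.

*The quiet tree.* Each day, each group of $m$ vertices with a common child has $c$ independent users. A user sees the ad of vertex $i$ in the group with probability $f_i(S_{i,t})/c\le1/m$, and sees none with the remaining probability. The root's count is Poisson. Then (1) and (A3) hold. In a group of leaves the probabilities sum to one, so the group produces exactly $c$ impressions. By induction, every level-$d$ vertex with $d\ge1$ has input exactly $c$ from day $d+1$ on. The revenue is $y$.

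*The noisy tree.* All counts are conditionally independent Poisson variables. Let $S_d$ be the input of a level-$d$ vertex on a day $t>d$, and let $p_d:=\mathbb E\min\{S_d,c\}/c$. The revenue is $yp_\Gamma$. We have $S_1\sim\mathrm{Poi}(c)$. Since disjoint subtrees are independent,
$$S_{d+1}\sim\mathrm{Poi}\Bigl(\frac1m\sum_{i=1}^m\min\{S_d^{(i)},c\}\Bigr),$$
where the $S_d^{(i)}$ are independent copies of $S_d$.

For $c=1$ this gives $1-p_{d+1}=(1-p_d+p_de^{-1/m})^m$, so $p_\Gamma=\rho_\Gamma(1/m)$. For general $c$, the random intensity has mean $cp_d$ and variance at most $c^2/m$. Thus $|p_{d+1}-\varphi_c(p_d)|\le m^{-1/2}$, and $p_\Gamma\to q_\Gamma(c)$ as $m\to\infty$.

Now take $M$ independent trees whose roots share one unit of budget. One tree is quiet and the rest are noisy, so the optimal revenue is 1. The input of a mean-based algorithm does not reveal which tree is quiet. Some root receives expected budget at most $1/M$, and we make its tree the quiet one. The algorithm then earns at most $p_\Gamma+1/M$. Let $M\to\infty$, with $m=1/b$ for the first claim and $m\to\infty$ for the second.

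For the last assertion, pair one noisy tree with an isolated Poisson sub-campaign earning $1-\varepsilon$ per unit of budget. IDIL funds only the tree, so its ratio is at most $p_\Gamma/(1-\varepsilon)$. □

## 5 THEORETICAL GUARANTEES FOR THE IDIL ALGORITHM

### 5.1 Reduction to a Poisson Network

Fix an allocation, a sub-campaign, and a day $t>K\Gamma$. Unroll $\mathcal G$ in time: the *nodes* are (sub-campaign, day) pairs, with edges $(i,s-h)\to(j,s)$ for $i\to j$ and $1\le h\le K$. Keep only the chosen *target* node $\star$ and its ancestors, all of which lie on days $\ge1$.

Indices now denote nodes. Each node inherits its level, $f_j$, $\bar n_j$, and $\lambda_j$ from its sub-campaign. Define
$$\sigma_j:=f_j(0),\quad c_j:=\max\{c,\lambda_j\},\quad\beta_j:=\frac{f_j(c_j)-\sigma_j}{c_j},\quad g_j(s):=\sigma_j+\beta_j\min\{s,c_j\}.$$
By (A1) and (A2),
$$g_j\le f_j,\qquad\bar n_j=\sigma_j+\beta_j\lambda_j,\qquad\lambda_j=\sum_{i\to j}\bar n_i,\qquad\sum_{j:\,i\to j}\beta_j\le b.\tag{8}$$
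The *reduced network* draws $X_j\sim\mathrm{Poi}\bigl(g_j(\sum_{i\to j}X_i)\bigr)$ in topological order.

**Lemma 5.1.** *(a) In a Poisson network with nondecreasing concave responses, let $I$ be a set of nodes closed under taking ancestors. Let $V_I(z)$ be the mean count of the target when the counts on $I$ are set to $z$. Then $V_I$ is DR.*

*(b) If $\mathbb EX_\star\ge\alpha\bar n_\star$ in every reduced network of a campaign, then IDIL earns at least $\alpha\sup_aR(a)$ on that campaign.*

*Proof.* (a) The claim is trivial when $I$ contains all nodes. Integrating out the nodes in reverse topological order, it suffices to show that $W(z):=\mathbb EV(z,\mathrm{Poi}(g(z)))$ is DR whenever $V$ and the scalar function $g\ge0$ are DR.

Let $\bar V(z,\mu):=\mathbb EV(z,\mathrm{Poi}(\mu))$. Its derivative $\bar V_\mu$ in $\mu$ is the expected last marginal of $V$. Thus $\bar V_\mu$ and $\partial_i\bar V$ are nonnegative and nonincreasing in $(z,\mu)$. Therefore
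$$\partial_iW(z)=\partial_i\bar V(z,g(z))+\int_0^{\partial_ig(z)}\bar V_\mu(z+\mathbf e_i,\,g(z)+u)\,du$$
is nonnegative and nonincreasing in $z$.

(b) Apply (a) with the responses $f_j$ and the sets $I_s$ of nodes on days $\le s$. By (A3), $\mathbb EV_{I_s}(\tilde n_{I_s})$ is nondecreasing in $s$. At $s=0$ it is the target's mean in the Poisson network, and at $s=t$ it is $\mathbb E\tilde n_\star$. Lowering the responses from $f_j$ to $g_j$ lowers all counts, by monotone coupling in topological order. Hence $\mathbb E\tilde n_\star\ge\mathbb EX_\star$, and $R\ge\alpha\bar R$.

Jensen's inequality and induction on the level give $\mathbb E\tilde n_\star\le\bar n_\star$, so $R\le\bar R$. The output $\hat a$ of IDIL thus satisfies $R(\hat a)\ge\alpha\bar R(\hat a)\ge\alpha\bar R(a)\ge\alpha R(a)$ for every feasible $a$. □

### 5.2 The Exact Ratio for General Concave Responses

**Theorem 5.2.** *On $(\Gamma,b,1)$-campaigns, IDIL has ratio at least $\rho_\Gamma(b)$ under any one of these conditions: the graph is layered, $K=1$, or $b\Gamma\le1/2$. Without them, it has ratio at least $\rho_\Gamma(2b)$.*

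By Theorem 4.1, under each of the three conditions and for integer $1/b$, the ratio is exactly $\rho_\Gamma(b)$ and no mean-based algorithm improves on it.

We use Finner's inequality [6]. Let each $F_i\ge0$ be a function of a subset $A_i$ of a finite family of independent variables. Let the weights $\nu_i\ge0$ satisfy $\sum_{i:\,j\in A_i}\nu_i\le1$ for every variable $j$. Then $\mathbb E\prod_iF_i^{\nu_i}\le\prod_i(\mathbb EF_i)^{\nu_i}$.

The counts at one level are dependent, so the inequality does not apply to them. We therefore pass to a percolation model and expose it backwards from the target.

**Lemma 5.3.** *Consider a finite acyclic graph of* cells *of depth at most $\Gamma$. Let $A_j\sim\mathrm{Poi}(\sigma_j)$ and $B_j\sim\mathrm{Poi}(\beta_j)$ all be independent, and define*
$$Y_j:=A_j+B_j\,\mathbf 1\Bigl[\sum_{i\to j}Y_i\ge1\Bigr],\qquad\nu_j:=\sigma_j+\beta_j\sum_{i\to j}\nu_i.$$
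*Suppose that $\sum_{i\to j}\nu_i\le1$ for all $j$ and $\sum_{j:\,i\to j}\beta_j\le b$ for all $i$. Then $\mathbb EY_j\ge\rho_\Gamma(2b)\nu_j$. If the graph is layered or $b\Gamma\le1/2$, then $\mathbb EY_j\ge\rho_\Gamma(b)\nu_j$.*

*Proof.* Call $j$ *live* if $Y_j\ge1$ and *open* if $B_j\ge1$. Write $\nu(U)$ and $\sigma(U)$ for sums over a set $U$. Let $1=k_1\ge\dots\ge k_\Gamma>0$ satisfy, for $d<\Gamma$,
$$k_{d+1}\le H(k_d,b)/b\qquad\text{and, unless the graph is layered,}\qquad k_{d+1}\le k_d/(1+b).\tag{9}$$
We claim that
$$\mathbb P(U\text{ has no live cell})\le e^{-k_d\nu(U)}\tag{10}$$
for every set $U$ of cells at levels below $d$. In the layered case we claim this only for sets within level $d-1$.

For $d=1$ the cells have no parents, and equality holds. For the step from $d$ to $d+1$, let $T$ be the part of $U$ at level $d$, and let $L:=U\setminus T$. In the layered case $L$ is empty. The set $U$ has no live cell exactly when $A_j=0$ for all $j\in T$ and no cell is live in
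$$U':=L\cup\{i:\ i\text{ has an open child in }T\}.$$
The variables on $T$ are independent of all lower levels. Conditioning on them and applying (10) to $U'$ gives
$$\mathbb P(U\text{ has no live cell})\le e^{-\sigma(T)-k_d\nu(L)}\;\mathbb E\prod_{i\notin L}F_i^{\nu_i},$$
where $F_i=e^{-k_d}$ if $i$ has an open child in $T$, and $F_i=1$ otherwise.

The variable $B_j$ affects only the factors of the parents of $j$, whose weights sum to at most one. Finner's inequality therefore applies. Let $x_i:=\sum_{j\in T:\,i\to j}\beta_j\le b$. By concavity of $H$ and (9),
$$-\log\mathbb EF_i=H(k_d,x_i)\ge x_i\,H(k_d,b)/b\ge k_{d+1}x_i.$$
Consequently,
$$-\log\mathbb P(U\text{ has no live cell})\ge\sigma(T)+k_d\nu(L)+k_{d+1}\sum_{i\notin L}\nu_ix_i.$$
On the other hand,
$$\nu(U)=\nu(L)+\sigma(T)+\sum_i\nu_ix_i\le\sigma(T)+(1+b)\nu(L)+\sum_{i\notin L}\nu_ix_i.$$
Comparing the last two displays term by term, using (9) and $k_{d+1}\le1$, proves (10).

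Apply (10) to the parents of a cell $j$, whose total mass is $x\le1$. One of them is live with probability at least $1-e^{-k_\Gamma x}\ge(1-e^{-k_\Gamma})x$. Hence $\mathbb EY_j\ge(1-e^{-k_\Gamma})\nu_j$.

It remains to choose the $k_d$.

- For a layered graph, $k_d=\kappa_d(b)$ satisfies (9) by definition.
- For any graph, take $k_d=\kappa_d(2b)$. The first condition in (9) follows from concavity of $H$. The second follows from (5), since (6) gives $(1-e^{-2b})/(2b)\le1/(1+b)$.
- If $b\Gamma\le1/2$, take $k_d=\kappa_d(b)$. By (6) and (7), $1/\kappa_{d+1}\le e^{7b/12}(1/\kappa_d+7/12)$. For $d<\Gamma$ this yields $b/\kappa_d\le\frac{7b\Gamma}{12}e^{7b\Gamma/12}<\frac12$. The left inequality in (7) then gives $1/\kappa_{d+1}\ge(1+b)/\kappa_d$, as required. □

*Proof of Theorem 5.2.* Take a reduced network and a large integer $M$, and put $m_j:=\lfloor M/c_j\rfloor$. Replace node $j$ by cells $(j,z)$ for $z\in\mathbb Z_M$, each with parameters $\sigma_j/M$ and $\beta_jc_j/M$. Draw an edge $(i,z')\to(j,z)$ when $i\to j$ and $z-z'\in\{0,\dots,m_j-1\}$ modulo $M$.

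By symmetry, each cell of $j$ has mass $\hat\nu_j/M$, where
$$\hat\nu_j=\sigma_j+\beta_j\frac{c_jm_j}M\sum_{i\to j}\hat\nu_i.$$
By (8), $\hat\nu_j\le\bar n_j$, and $\hat\nu_j\to\bar n_j$ as $M\to\infty$. The parents of a cell of $j$ have total mass at most $m_j\lambda_j/M\le1$. The children of a cell of $i$ have total second parameter $\sum_{j:\,i\to j}m_j\beta_jc_j/M\le b$. So Lemma 5.3 applies.

Suppose the cells of the parents of $j$ have total count $s$. Then at most $\min\{m_js,M\}$ cells of $j$ have a live parent. Given the cells of all earlier nodes, the total count of the cells of $j$ is therefore Poisson with mean at most
$$\sigma_j+\frac{\beta_jc_j}M\min\{m_js,M\}\le g_j(s).$$
These totals can thus be coupled below the $X_j$. Summing the bound of Lemma 5.3 over the cells of the target and letting $M\to\infty$ gives the corresponding lower bound on $\mathbb EX_\star$ in terms of $\bar n_\star$.

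The cell graph is layered whenever the unrolled graph is. This is the case if $\mathcal G$ is layered. It is also the case if $K=1$, by giving a node on day $s$ the level $\Gamma-(t-s)$. Lemma 5.1 concludes the proof. □

### 5.3 Late Saturation and Weak Influence

**Theorem 5.4.** *On $(\Gamma,b,c)$-campaigns, IDIL has ratio at least $e^{-b(\Gamma-1)}q_\Gamma(c)$.*

Together with Theorem 4.1, this shows that for fixed $\Gamma$ and $c$, both the ratio of IDIL and the best mean-based ratio tend to $q_\Gamma(c)$ as $b\to0$. The proof restores independence one level at a time.

**Lemma 5.5.** *Let $Z\sim\mathrm{Poi}(\mu)$ be indexed by $I$. Let $G=(G_j)_{j\in J}$ consist of nonnegative DR functions on $\mathbb N^I$ with $\sum_j\partial_iG_j\le b$ for all $i$. Then every DR function $V$ on $\mathbb N^I\times\mathbb N^J$ satisfies*
$$\mathbb EV\bigl(Z,\mathrm{Poi}(G(Z))\bigr)\ge\mathbb EV\bigl(\mathrm{Poi}(e^{-b}\mu),\mathrm{Poi}(e^{-b}\,\mathbb EG(Z))\bigr),$$
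*where all coordinates on the right are independent.*

*Proof.* Let $(Z_s)_{s\in[0,1]}$ consist of independent Poisson processes with rates $\mu_i$. Start from $Y_0\sim\mathrm{Poi}(G(0))$. Whenever $Z$ jumps from $z$ to $z+\mathbf e_i$, add an independent $\mathrm{Poi}(\partial_iG(z))$ vector to $Y$. Given $Z_s$, the vector $Y_s$ then has law $\mathrm{Poi}(G(Z_s))$. Let
$$W_s:=(Z_s,Y_s)+\mathrm{Poi}\Bigl(e^{-b}\bigl((1-s)\mu,\ \mathbb EG(Z_1)-\mathbb EG(Z_s)\bigr)\Bigr),$$
with the last vector independent of the rest, and put $\Phi(s):=\mathbb EV(W_s)$. Then $\Phi(1)$ is the left side of the claim, and $\Phi(0)$ is at least the right side. It suffices to show $\Phi'\ge0$. All marginals of $V$ and $G$ are bounded, so we may differentiate under the expectation.

At a jump in coordinate $i$, nothing is added to $Y$ with probability at least $e^{-b}$. Exactly $\mathbf e_j$ is added with probability at least $e^{-b}\partial_iG_j(Z_s)$. Since $V$ is nondecreasing, the jumps contribute to $\Phi'(s)$ at least
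$$e^{-b}\sum_i\mu_i\,\mathbb E\Bigl[\partial_iV(W_s)+\sum_j\partial_iG_j(Z_s)\,\partial_jV(W_s)\Bigr].$$
Since $\frac d{ds}\mathbb EG(Z_s)=\sum_i\mu_i\,\mathbb E\partial_iG(Z_s)$, the decreasing means of the independent vector contribute
$$-e^{-b}\sum_i\mu_i\Bigl(\mathbb E\partial_iV(W_s)+\sum_j\mathbb E\partial_iG_j(Z_s)\;\mathbb E\partial_jV(W_s)\Bigr).$$
Hence
$$\Phi'(s)\ge e^{-b}\sum_{i,j}\mu_i\,\mathrm{Cov}\bigl(\partial_iG_j(Z_s),\,\partial_jV(W_s)\bigr).$$
Both $\partial_iG_j(z)$ and $\mathbb E[\partial_jV(W_s)\mid Z_s=z]$ are nonincreasing in $z$. By Harris's inequality [8], two bounded nonincreasing functions of independent variables have nonnegative covariance. □

*Proof of Theorem 5.4.* We first show that
$$\mathbb Eg_j(\mathrm{Poi}(r\lambda_j))\ge\varphi_c(r)\,\bar n_j\qquad(0\le r\le1).\tag{11}$$
By (8), it suffices to prove $\mathbb E\min\{P,c_j\}\ge\lambda_j\varphi_c(r)$ for $P\sim\mathrm{Poi}(r\lambda_j)$. If $\lambda_j\le c$, the left side is $c\,\varphi_c(r\lambda_j/c)$, and concavity applies. If $\lambda_j>c$, retain each point of $P$ with probability $c/\lambda_j$, which gives a $\mathrm{Poi}(rc)$ variable. Jensen's inequality conditional on $P$ yields $c\,\varphi_c(r)\le(c/\lambda_j)\,\mathbb E\min\{P,\lambda_j\}$. This proves (11).

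Let the target have level $\ell\ge1$, the case $\ell=0$ being trivial. Let $V_d$ be the function of Lemma 5.1(a) for the nodes of the reduced network at levels $\le d$. Put $r_0:=1$ and $r_{d+1}:=e^{-b}\varphi_c(r_d)$.

Apply Lemma 5.5 with $I$ the levels $\le d$, $J$ the level $d+1$, and $G_j(z)=g_j(\sum_{i\to j}z_i)$. By (8), (11), and $\varphi_c(r)\le r$,
$$\mathbb EV_d(\mathrm{Poi}(r_d\bar n))\ge\mathbb EV_{d+1}(\mathrm{Poi}(r_{d+1}\bar n)).$$
For $d=0$ the left side is $\mathbb EX_\star$. Chaining up to level $\ell-1$ and using (11) once more gives $\mathbb EX_\star\ge\varphi_c(r_{\ell-1})\bar n_\star$. By concavity, $r_d\ge e^{-bd}q_d$. Thus $\varphi_c(r_{\ell-1})\ge e^{-b(\ell-1)}q_\ell\ge e^{-b(\Gamma-1)}q_\Gamma$, and Lemma 5.1 concludes the proof. □

### 5.4 When Expected Impressions Suffice

**Theorem 5.6.** *Let $b\le1/2$ and $\Delta:=\sqrt{\log(e\Gamma)/c}$. On $(\Gamma,b,c)$-campaigns, IDIL has ratio at least $1-7\Delta$, and every mean-based algorithm has ratio at most $1-\min\{1/2,\Delta/9\}$.*

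Adding up a one-level loss of order $1/\sqrt c$ over all levels would suggest that $c\gg\Gamma^2$ is needed. The theorem shows that the true requirement is logarithmic in the depth.

*Proof.* *The guarantee.* Put $\delta:=\sqrt{24}\,\Delta$. We may assume $\delta<1$. Consider two Poisson networks: $X^+$, with responses $(1-\delta)\sigma_j+\beta_js$, and $X^-$, with responses $(1-\delta)\sigma_j+\beta_j\min\{s,c_j\}$. Denote their inputs by $S_j^\pm$. They can be coupled so that $X^-\le X^+$ and $X^-\le X$. By (8), $\mathbb EX_j^+=(1-\delta)\bar n_j$.

The network $X^+$ is a branching process. Node $i$ receives $\mathrm{Poi}((1-\delta)\sigma_i)$ immigrants, and each individual at $i$ has $\mathrm{Poi}(\beta_k)$ offspring at every $k$ with $i\to k$.

Fix $j$. For an individual at $i$, let $Q_i$ count the members of its family (itself and its descendants) located at parents of $j$. Its mean is
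$$h_i=\mathbf 1[i\to j]+h_i',\qquad h_i':=\sum_{k:\,i\to k}\beta_kh_k.$$
Since $b\le1/2$, backward induction gives $h_i'\le1$ and $h_i\le2$. Put $\gamma:=\delta/12$ and $\theta:=\gamma(1-6\gamma)$. We claim that
$$\mathbb Ee^{\theta Q_i}-1\le\frac{\gamma h_i}{1+\gamma h_i}.\tag{12}$$
Assume (12) for the children of $i$. The right side is concave in $h_i$ and vanishes at 0, and the weights $2\beta_k$ sum to at most one. Jensen's inequality therefore gives
$$\log\mathbb Ee^{\theta Q_i}=\theta\,\mathbf 1[i\to j]+\sum_{k:\,i\to k}\beta_k\bigl(\mathbb Ee^{\theta Q_k}-1\bigr)\le\theta\,\mathbf 1[i\to j]+\frac{\gamma h_i'}{1+2\gamma h_i'}\le\frac{\gamma h_i}{1+2\gamma h_i}.$$
For the last step, when $i\to j$ the two fractions differ by at least $\gamma/((1+2\gamma)(1+4\gamma))\ge\theta$. Now (12) follows from $e^z-1\le z/(1-z)$ for $0\le z<1$.

Summing over the immigrants, $\log\mathbb Ee^{\theta S_j^+}\le\gamma\,\mathbb ES_j^+=\gamma(1-\delta)\lambda_j$. For all $s\ge0$ we have $(s-c_j)_+\le e^{-\theta c_j}(e^{\theta s}-1)/\theta$. Using convexity of the exponential, $\lambda_j\le c_j$, and $\theta\ge\delta/24$, we obtain
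$$\mathbb E(S_j^+-c_j)_+\le\frac{\lambda_j}{\theta c_j}\,e^{-(\theta-\gamma(1-\delta))c_j}=\frac{\lambda_j}{\theta c_j}\,e^{-\delta^2c_j/24}\le\frac{24\lambda_j}{e\Gamma\delta c}\le\frac{\delta}{e\Gamma}\lambda_j.$$

Let $D_j:=\mathbb E(X_j^+-X_j^-)$. Since $S_j^-\le S_j^+$,
$$D_j\le\beta_j\Bigl(\sum_{i\to j}D_i+\mathbb E(S_j^+-c_j)_+\Bigr).$$
By induction and (8), a node at level $\ell$ has $D_j\le\ell\delta\bar n_j/(e\Gamma)$. Hence $\mathbb EX_\star\ge(1-\delta-\delta/e)\bar n_\star\ge(1-7\Delta)\bar n_\star$, and Lemma 5.1 applies.

*The limit.* Now put $\delta:=1-q_\Gamma(c)$ and $x:=\delta\sqrt c$. By Theorem 4.1, it suffices to show that $\delta\le1/2$ implies $\delta\ge\Delta/9$. Since $q_d-q_{d+1}=\mathbb E(\mathrm{Poi}(cq_d)-c)_+/c$ and $q_d\ge1-\delta$ for $d\le\Gamma$,
$$\delta\ge\frac\Gamma c\,\mathbb E\bigl(\mathrm{Poi}((1-\delta)c)-c\bigr)_+=\frac\Gamma c\,\mathbb E\bigl[(P-c)_+\,e^{\delta c}(1-\delta)^P\bigr],\qquad P\sim\mathrm{Poi}(c).$$
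By Stirling's bound, $A:=\mathbb E(P-c)_+=c\,\mathbb P(P=c)\ge\sqrt c/e$. Under the law of $P$ reweighted by $(P-c)_+/A$, the mean of $P-c$ is at most $c/A\le e\sqrt c$. Jensen's inequality under this law, with $\log(1-\delta)\ge-\delta-\delta^2\ge-3\delta/2$, gives $\delta\ge(\Gamma A/c)\,e^{-x^2-4.1x}$. Therefore
$$x\,e^{1+4.1x+x^2}\ge\Gamma.$$
The left side is increasing and is below 1 at $x=1/6$, so $x>1/6$. Taking logarithms, $\log(e\Gamma)\le1+5.1x+x^2\le81x^2$, which means $\delta\ge\Delta/9$. □

## 6 CONCLUSIONS AND FUTURE WORKS

Planning with expected impressions causes a loss that survives perfect learning and exact optimization. Under (A1)–(A3), we determined this loss exactly in the regimes of Sections 5.2 and 5.3, and up to a constant factor whenever $b\le1/2$. In the exact regimes, IDIL is optimal among mean-based algorithms. Improving its worst case there requires learning more about the counts than their conditional means. The loss is small when responses stay affine over many upstream impressions, so it mainly concerns low-volume sub-campaigns.

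Three questions remain open. The first is whether $\rho_\Gamma(b)$ is also guaranteed on non-layered graphs with $K>1$ and $b\Gamma>1/2$. The second is the exact ratio at fixed $b$ when $c>1$ or $1/b$ is not an integer. The third is the extension to overdispersed counts and to negative interdependence, both of which our assumptions exclude.

## REFERENCES

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. 2012. Price of correlations in stochastic optimization. *OPER RES* 60, 1.

[2] W. Bai, W. S. Noble, and J. Bilmes. 2018. Submodular maximization via gradient ascent: The case of deep submodular functions. In *NeurIPS*.

[3] S. Barman, O. Fawzi, and P. Fermé. 2021. Tight approximation guarantees for concave coverage problems. In *STACS*. arXiv:2010.00970.

[4] P. Brémaud and L. Massoulié. 1996. Stability of nonlinear Hawkes processes. *ANN PROBAB* 24, 3.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2007. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

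[6] H. Finner. 1992. A generalization of Hölder's inequality and some probability inequalities. *ANN PROBAB* 20, 4.

[7] S. Ganguly, S. Chattopadhyay, Q. Liu, and S. Sarkar. 2026. Estimation of propagated risk in LLM-based multi-agent systems. arXiv:2610.33282.

[8] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *PROC CAMB PHILOS SOC* 56.

[9] A. G. Hawkes and D. Oakes. 1974. A cluster process representation of a self-exciting process. *J APPL PROBAB* 11, 3.

[10] J. Kahn. 2001. An entropy approach to the hard-core model on bipartite graphs. *COMB PROBAB COMPUT* 10, 3.

[11] R. R. Koch. 1988. Increasing the size of a network by a constant factor can increase performance by more than a constant factor. In *FOCS*.

[12] C. P. Kruskal and M. Snir. 1983. The performance of multistage interconnection networks for multiprocessors. *IEEE T COMPUT* C-32, 12.

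[13] E. Lubetzky and Y. Zhao. 2015. On replica symmetry of large deviations in random graphs. *RANDOM STRUCT ALGOR* 47, 1.

[14] L. E. Meester and J. G. Shanthikumar. 1993. Regularity of stochastic processes: A theory based on directional convexity. *PROBAB ENG INFORM SC* 7, 3.

[15] A. Nuara, N. Sosio, F. Trovò, M. C. Zaccardi, N. Gatti, and M. Restelli. 2019. Dealing with interdependencies and uncertainty in multi-channel advertising campaigns optimization. In *WWW*.

[16] J. H. Patel. 1981. Performance of processor-memory interconnections for multiprocessors. *IEEE T COMPUT* C-30, 10.

[17] Q. Yan. 2011. Mechanism design via correlation gap. In *SODA*.
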